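\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example*}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\FS}{\mathrm{FS}^{\mathrm{op}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[The critical locus at increasing width]{The topology of the critical locus of neural networks of increasing width}
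\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a data set and a depth, and let $\Crit_m$ be the set of all critical points of the loss of the feedforward network of width $m$. We ask how the topology of $\Crit_m$ depends on $m$. For a class of activations that includes tanh, logistic and softplus, and with no assumption on the data, we show that the homology of $\Crit_m$ in any fixed degree is spanned by classes obtained from networks of bounded width by splitting neurons. It follows that the number of connected components, and every higher Betti number, is given exactly for large $m$ by a finite sum $\sum_j \pi_j(m) j^m$ with polynomial coefficients $\pi_j$. In particular the number of components has an integer exponential growth rate. For tanh networks of any depth, this rate can be arbitrarily large. We also determine the architectures for which a component can be a single point at arbitrarily large width: they have one hidden layer, and one more output than inputs.
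\end{abstract}

\maketitle

\section{Introduction}

Adding neurons to a network is usually expected to simplify its loss function $L$. In some respects it does. Under suitable assumptions, wide networks fit their training data and have connected sublevel sets. But a wide network also inherits the critical points of all narrower ones, and acquires others of its own.

In \cite{Coo20}, Cooper proposed studying the set of all critical points of $L$ as a geometric object, with the number of its components among the long term goals. That paper ends by fixing the data, letting the width $m$ grow, and comparing the dimensions of several critical loci, which are polynomials in $m$.

We consider the same sequence of networks, but look at the topology of the whole critical locus $\Crit_m$. \emph{Do new topological features keep appearing as $m$ grows, or are they all inherited from networks of some fixed width? Is there a formula in $m$ for the number of components?}

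A small example suggests what such a formula could look like. Train a tanh network with one hidden layer on the three input output pairs $(-1,1)$, $(0,-3)$, $(1,2)$. The critical points of positive loss then form exactly $3^m$ components (see Section \ref{shallow}). For a deep network on an arbitrary data set we cannot expect to list the critical points. We will see that a formula of this kind exists all the same.

\subsection{Previous results}

The locus of global minima is the best understood part of $\Crit_m$. It is generically a manifold \cite{Coo18}, and for wide networks with suitable activations it is connected \cite{Ngu19}. Cooper \cite{Coo20} identified two further families of critical points, the star and core loci, and found large affine subspaces in the level set of every critical point of a very wide network. Whether very wide networks can have isolated saddle points was left open there.

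Fukumizu and Amari \cite{FA00} observed that splitting a neuron into two copies takes critical points to critical points. For deep networks this is known as the embedding principle \cite{ZZLX21}. \c{S}im\c{s}ek et al.\ \cite{Sim21} counted the affine spaces that arise in this way from one critical point, and Ding, Li and Sun \cite{DLS26} study which of their points are local minima. These results concern only the critical points produced by splitting, and there are others.

The closest work to ours is by Zhang, Zhang and Luo. For one hidden layer, they describe the critical points that compute a given function \cite{ZZL24}. Their description includes neurons with no outgoing weights that move on the zero set of an auxiliary function, and our examples use such neurons. In \cite{ZZL25} they exhibit critical points of deep networks that the known embeddings miss.

In other directions, Bucarelli et al.\ \cite{Buc24} give upper bounds, superexponential in the width, for the Betti numbers of sublevel sets of $L$. Jacot et al.\ \cite{Jac22} show that with weight decay and a homogeneous activation, the minimum of the loss stops changing beyond a bounded width. We know of no earlier result that determines the dependence on $m$ of the number of components, or of any other Betti number, of the full critical locus of a deep nonlinear network.

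Our algebraic tool is the theory of $\FS$-modules of Sam and Snowden \cite{SS17}. The strategy of combining their noetherianity theorem with a stratification is familiar in representation stability; see Proudfoot and Young \cite{PY17}.

\subsection{Our contribution}

We allow any $C^1$ activation $\sigma$ that is definable in an o-minimal structure, such as tanh, logistic, softplus or swish. The network has depth $\ell$, input dimension $a$ and output dimension $b$, and is trained with $L2$ loss on $n$ arbitrary data points. Homology is taken with coefficients in any fixed field, and $\beta_i(m)=\dim H_i(\Crit_m)$. Our first result says that the embedding principle has a converse in homology.

\medskip
\noindent
{\bf Theorem \ref{generation}.}
For each $i$ there is an $m_0$ such that, for every $m$, $H_i(\Crit_m)$ is spanned by classes obtained by splitting neurons in networks of width at most $m_0$.

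\medskip
\noindent
{\bf Theorem \ref{formula}.}
There is an integer $\nu=\nu(\sigma,n,\ell)$ such that for each $i$ there are polynomials $\pi_{i1},\dots,\pi_{i\nu}$ with
$$\beta_i(m)=\sum_{j=1}^{\nu}\pi_{ij}(m)\,j^m \qquad\text{for all large } m.$$

\medskip

So the growth rate $\lim\beta_0(m)^{1/m}$ of the number of components exists and is a positive integer. One might suspect that depth joins the components together and makes this rate $1$. We show that it need not.

\medskip
\noindent
{\bf Theorem \ref{deep}.}
For tanh networks of any depth $\ell\geq3$ and any $N$, the growth rate is at least $N$ on a set of data of positive measure.

\medskip

The same holds for $\ell=2$, where the components can even be points. This answers the question of \cite{Coo20} about isolated saddles.

\medskip
\noindent
{\bf Theorem \ref{isolated}.}
Sufficiently wide networks have no isolated critical points, unless $\ell=2$ and $b=a+1$. In that case, for $\sigma=\tanh$ and any $N$, there is an open set of data for which $L$ has at least $N^m$ nondegenerate saddle points at every width $m$.

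\subsection{Outline of paper}

Section \ref{setting} fixes notation and states the results we use from the literature. Section \ref{increasing} proves the two general theorems. We then turn to lower bounds, for shallow networks in Section \ref{shallow} and for deep ones in Section \ref{deepsection}. In Section \ref{discussion} we compare these results and describe what they leave open.

\section{Setting and notation}\label{setting}

The inputs $x_1,\dots,x_n$ and labels $y_1,\dots,y_n$ are the columns of $X\in\R^{a\times n}$ and $Y\in\R^{b\times n}$. The network has $\ell-1\geq1$ hidden layers. The neurons in each are indexed by the same nonempty finite set $I$, whose size $m$ is the width. We write $\one$ for a vector of ones. Scalar functions are applied to vectors and matrices entrywise, and $\odot$ is the entrywise product.

For a parameter vector $p=(M_1,c_1,\dots,M_\ell,c_\ell)$, the forward pass is
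\begin{equation}\label{forward}
\Phi_0=X,\qquad Z_k=M_k\Phi_{k-1}+c_k\one^\top,\qquad \Phi_k=\sigma(Z_k).
\end{equation}
The matrix of predictions is $F=Z_\ell$, and the loss is $L(p)=\|F-Y\|^2$. The backward pass is
\begin{equation}\label{backward}
\Delta_\ell=2(F-Y),\qquad G_k=M_{k+1}^\top\Delta_{k+1},\qquad \Delta_k=G_k\odot\sigma'(Z_k).
\end{equation}
By the chain rule, $p$ is a critical point if and only if
\begin{equation}\label{critical}
\Delta_k\Phi_{k-1}^\top=0\quad\text{and}\quad\Delta_k\one=0\qquad\text{for }1\leq k\leq\ell.
\end{equation}
We denote the set of critical points by $\Crit_I$ or $\Crit_m$. It is nonempty, since we may set all weights to zero and $c_\ell$ to the mean label.

\begin{lemma}\label{flat}
Let $p$ be critical, and suppose that $N_k\Phi_k=0$ and $N_k^\top\Delta_{k+1}=0$ for $1\leq k<\ell$. Then replacing each $M_{k+1}$ by $M_{k+1}+tN_k$ gives a critical point for every $t\in\R$.
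\end{lemma}

\begin{proof}
None of the matrices $Z_k,\Phi_k,G_k,\Delta_k$ changes.
\end{proof}

\subsection{Splitting neurons}

Let $f\colon I'\to I$ be a surjection. Choose numbers $t_j\geq0$, $j\in I'$, that sum to $1$ on each fiber of $f$. Define $A\in\R^{I'\times I}$ and $A'\in\R^{I\times I'}$ by $A_{j,f(j)}=1$ and $A'_{f(j),j}=t_j$, with all other entries zero. Then $A'A=\Id$. The \emph{splitting} of $p$ along $f$ has parameters
$$AM_1,\qquad AM_kA'\ \ (1<k<\ell),\qquad M_\ell A',\qquad Ac_k\ \ (k<\ell),\qquad c_\ell .$$
It has the same predictions as $p$. In the hidden layers, $\Phi_k$ becomes $A\Phi_k$ and $\Delta_k$ becomes $A'^\top\Delta_k$. By (\ref{critical}), splitting is therefore a map $\Crit_I\to\Crit_{I'}$.

The $t_j$ range over a convex set, so the homotopy class of this map depends only on $f$. A composite of splittings is a splitting along the composite surjection. Hence $I\mapsto H_i(\Crit_I)$ is a module in the following sense. We denote the coefficient field by $\Bbbk$.

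\begin{definition}
An $\FS$-module, or simply a module, is a contravariant functor $V$ from nonempty finite sets and surjections to $\Bbbk$-vector spaces. It is finitely generated if every $V(I)$ is finite dimensional and there is an $m_0$ such that every $V(I')$ is spanned by the images of the maps $V(I)\to V(I')$ with $|I|\leq m_0$.
\end{definition}

\begin{theorem}[{\cite[Corollaries 8.1.3 and 8.1.4]{SS17}}]\label{SS}
Let $V$ be a finitely generated module over a field. Then every submodule of $V$ is finitely generated. Moreover, there are finitely many polynomials $\pi_1,\pi_2,\dots$ such that $\dim V(I)=\sum_j\pi_j(m)j^m$ whenever $m=|I|$ is large.
\end{theorem}

\subsection{Tame topology}

Throughout, $\sigma$ is $C^1$ and definable in a fixed o-minimal expansion of the real field. The activations named above qualify by Wilkie's theorem \cite{Wil96}. Then $\Crit_I$ is a closed definable set. We use the following standard facts \cite[Chapters 3, 7, 8, 9]{Dri98}.

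Definable sets have finite decompositions into $C^k$ cells, for any finite $k$. They can be triangulated compatibly with given definable subsets, and so have finite Betti numbers. The number of components is bounded in a definable family. Finally, Hardt's theorem says that the target of a continuous definable map has a cell decomposition such that over each cell the map is, up to homeomorphism, the projection from a product.

We also use the Vietoris--Begle theorem \cite[Theorem 6.9.15]{Spa66} in the following form. A proper continuous definable surjection whose fibers have no reduced homology in degrees $\leq i$ induces an isomorphism on $H_i$.

For a locally compact definable set $S$, let $\bar H_i(S)$ be the dual of the compactly supported cohomology $H^i_c(S)$. It is covariant for proper maps, and equals $H_i(S)$ when $S$ is compact. For closed $S'\subset S$ there is a natural long exact sequence
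\begin{equation}\label{les}
\cdots\to\bar H_{i+1}(S\setminus S')\to\bar H_i(S')\to\bar H_i(S)\to\bar H_i(S\setminus S')\to\cdots.
\end{equation}
If every fiber of a continuous map between such sets has $H_c^*=0$, then so does the source, by base change and the Leray spectral sequence. For these facts see \cite{Ive86}.

\section{Networks of increasing width}\label{increasing}

In this section the data and the depth are arbitrary.

\begin{theorem}\label{generation}
For every $i\geq0$, the module $I\mapsto H_i(\Crit_I)$ is finitely generated.
\end{theorem}

\begin{theorem}\label{formula}
There is an integer $\nu$, depending only on $\sigma$, $n$ and $\ell$, with the following property. For every data set of size $n$ and every $i\geq0$, there are polynomials $\pi_{i1},\dots,\pi_{i\nu}$ such that $\beta_i(m)=\sum_{j=1}^\nu\pi_{ij}(m)j^m$ for all large $m$.
\end{theorem}

We first treat spaces in which each neuron has a bounded number of coordinates, and neurons interact only through a bounded number of sums. A deep network is not of this form, since each neuron has about $m$ weights. We then show that in any fixed degree its homology is a quotient of the homology of such a space.

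\subsection{Linear neuron systems}

\begin{definition}
A linear neuron system consists of a closed definable subset $B$ of a Euclidean space, a closed definable set $E\subset B\times\R^{d_1}$, and continuous definable maps
$$\kappa\colon E\to\mathrm{Hom}(\R^{d_2},\R^{d_3}),\qquad\mu\colon E\to\mathrm{Hom}(\R^{d_2},\R^D),\qquad\tau\colon B\to\R^D.$$
Its solution space $\cX_I$ is the set of $(\theta,(w_j,q_j)_{j\in I})$ such that
$$(\theta,w_j)\in E\ \text{ and }\ \kappa(\theta,w_j)q_j=0\ \text{ for all } j,\qquad\sum_{j\in I}\mu(\theta,w_j)q_j=\tau(\theta).$$
\end{definition}

Splitting along $f$ keeps $\theta$ and gives neuron $j$ the coordinates $(w_{f(j)},t_jq_{f(j)})$. As before, this makes $I\mapsto H_i(\cX_I)$ a module. Fix a definable norm $\|\cdot\|$ on $\R^{d_1}$, and put
$$E^r_\theta=\{w:(\theta,w)\in E,\ \|w\|\leq r\}.$$

\begin{proposition}\label{system}
For every linear neuron system and every $i$, the module $I\mapsto H_i(\cX_I)$ is finitely generated. If $\nu\geq1$ bounds the number of components of every $E^r_\theta$, then $\dim H_i(\cX_I)=O(m^{i+D+1}\nu^m)$.
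\end{proposition}

The proof removes the sum constraint by passing to the space of linear functionals that certify its failure. Convex duality is used in a similar spirit for systems of quadratic inequalities in \cite{AL12}.

\begin{proof}
\emph{Step 1: truncation.} Let $\cX_I^r\subset\cX_I$ be the compact subset on which
$$\max\Big(|\theta|,\ \max_j\|w_j\|,\ \sum_j|q_j|\Big)\leq r.$$
Splitting preserves these subsets. By Hardt's theorem, applied to the function on the left, the inclusion $\cX_I^r\subset\cX_I$ is a homotopy equivalence for large $r$.

How large $r$ must be depends on $I$, so we work with all $r$ at once. Fix a nonprincipal ultrafilter on $\mathbb N$. Call a sequence $(V^r)_{r\in\mathbb N}$ of modules \emph{tame} if its ultraproduct, formed separately for each $I$, is a finitely generated module over the ultrapower field $\Bbbk^*$. We need two properties.

\begin{itemize}
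\item[(a)] If $V_1^r\to V_2^r\to V_3^r$ is exact for large $r$ and the outer sequences are tame, then so is the middle one. Indeed, ultraproducts preserve exactness, and Theorem \ref{SS} applies over $\Bbbk^*$.
\item[(b)] Let $V$ be a module with finite dimensional values. Suppose there are maps of modules $V^r\to V$ which, for each $I$, are isomorphisms at $I$ for large $r$. Then the ultraproduct is $V\otimes_\Bbbk\Bbbk^*$, so $(V^r)$ is tame if and only if $V$ is finitely generated.
\end{itemize}

By (b), finite generation will follow if $H_i(\cX^r_\bullet)$ is tame.

\emph{Step 2: eliminating the $q_j$.} Consider the compact set
$$\cP_I^r=\{(\theta,(w_j)_{j\in I}):\theta\in B,\ |\theta|\leq r,\ w_j\in E^r_\theta\}.$$
Let $\cA_I^r\subset\cP_I^r$ be the image of $\cX_I^r$, and let $\cO^r_I=\cP_I^r\setminus\cA_I^r$. The map $\cX_I^r\to\cA_I^r$ has compact convex fibers, so it is an isomorphism on homology. It carries splitting to the diagonal map $(w_j)\mapsto(w_{f(j)})$.

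For $(\theta,w)\in E$ and $\xi\in\R^D$, put
$$\eta(\theta,w,\xi)=\max\{\langle\xi,\mu(\theta,w)q\rangle:\kappa(\theta,w)q=0,\ |q|\leq1\}.$$
This function is definable and convex in $\xi$. It is upper semicontinuous, because a limit of admissible vectors $q$ is admissible.

Fix a point of $\cP_I^r$. As the $q_j$ range over vectors with $\kappa(\theta,w_j)q_j=0$ and $\sum|q_j|\leq r$, the sums $\sum_j\mu(\theta,w_j)q_j$ fill a compact convex set with support function $r\max_j\eta(\theta,w_j,\cdot)$. By the separation theorem, the point lies in $\cO_I^r$ if and only if there is a $\xi$ with
\begin{equation}\label{separate}
r\,\eta(\theta,w_j,\xi)<\langle\xi,\tau(\theta)\rangle\qquad\text{for all }j\in I.
\end{equation}
Let $\tilde\cO_I^r\subset\cO_I^r\times\R^D$ be the open set defined by (\ref{separate}). Each of its fibers $\Omega$ over $\cO_I^r$ is nonempty, open and convex. So $H_c^*(\Omega)\to H_c^*(\R^D)$ is an isomorphism, and $H_c^*(\R^D\setminus\Omega)=0$. The complement of $\tilde\cO_I^r$ in $\cO_I^r\times\R^D$ therefore has $H_c^*=0$, and
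$$\bar H_{i+1}(\cO_I^r)\cong\bar H_{i+1+D}(\cO_I^r\times\R^D)\cong\bar H_{i+1+D}(\tilde\cO_I^r).$$
Now (\ref{les}), for $\cA_I^r\subset\cP_I^r$, gives an exact sequence
\begin{equation}\label{three}
\bar H_{i+1+D}(\tilde\cO_I^r)\to H_i(\cX_I^r)\to\bar H_i(\cP_I^r).
\end{equation}
The diagonal maps are proper. They preserve both (\ref{separate}) and its negation, since that condition depends only on the set of values taken by the $w_j$. Hence (\ref{three}) is an exact sequence of modules, and it suffices to show that its outer terms are tame.

\emph{Step 3: fiber powers.} In (\ref{separate}) the neurons no longer interact. Let
\begin{multline*}
\mathcal E=\{(r,\theta,\xi,w):r\geq 1,\ \theta\in B,\ |\theta|\leq r,\ w\in E_\theta^r,\\ r\,\eta(\theta,w,\xi)<\langle\xi,\tau(\theta)\rangle\}.
\end{multline*}
Then $\tilde\cO_I^r$ is the $I$-fold fiber power of $\mathcal E$ over the space of $(r,\theta,\xi)$, restricted to one value of $r$. Choose a cell decomposition of that space such that $\mathcal E$ is a product over each cell. This choice does not involve $I$.

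For large $r$, the same cells meet the slice at $r$, and their slices form a cell decomposition whose combinatorial type does not depend on $r$. The cells of any decomposition of $\R^e$ can be listed so that each initial segment has closed union. To do this, list the cells of the projected decomposition of $\R^{e-1}$ inductively, and above each of them list first the graphs and then the bands.

We obtain a finite filtration of $\tilde\cO_I^r$ by closed sets whose successive differences have the form $\R^{e}\times J^I$. Here $e$ and the fiber $J$ of $\mathcal E$ depend on the cell, but not on $r$ or $I$. The filtration and these identifications commute with the diagonal maps. Omitting $\xi$ and the last inequality from $\mathcal E$ gives the same description of $\cP_I^r$. In both cases, $J$ is an open definable subset of one of the compact sets $E^r_\theta$. By (\ref{les}), (a) and (b), it remains to show that $I\mapsto\bar H_k(J^I)$ is finitely generated for every such $J$ and every $k$.

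\emph{Step 4: powers of one space.} Triangulate to write $J=K\setminus K'$ for a finite simplicial complex $K$ and a subcomplex $K'$. Order the vertices and regard $K$ as a simplicial set, with finite set $K_k$ of $k$-simplices. Then $\bar H_k(J^I)$ is the homology of the product $K^I$ relative to the subcomplex on which some coordinate lies in $K'$. As a module, it is thus a subquotient of
$$I\mapsto\Bbbk[\mathrm{Maps}(I,K_k)].$$
This module is finitely generated, since a map to $K_k$ factors through a surjection onto its image. Theorem \ref{SS} completes the proof of finite generation.

For the growth bound, fix $I$ and take $r$ large. The exact sequences above bound $\dim H_i(\cX_I)$ by a fixed finite sum of terms $\dim H_c^k(J^m)$ with $k\leq i+D+1$. The dimension of $H_c^0(J)$ is the number of compact components of $J$. Each of these is open and closed in $E^r_\theta$, so there are at most $\nu$. In a K\"unneth summand of $H_c^k(J^m)$, all but at most $k$ factors have degree zero. Hence $\dim H_c^k(J^m)=O(m^k\nu^m)$.
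\end{proof}

\subsection{Factoring the weights}

Fix an integer $s$. We build a linear neuron system that describes critical points with weights
\begin{equation}\label{multiply}
M_1=P_1,\qquad M_{k+1}=P_{k+1}Q_k^\top\quad(1\leq k<\ell),
\end{equation}
where $P_{k+1}$ and $Q_k$ have $s$ columns.

The variables are the $P_k$, $Q_k$ and $c_k$, matrices $\Xi_k,\Gamma_k\in\R^{s\times n}$ for $1\leq k<\ell$, and symmetric $n\times n$ matrices $\Pi_k$ with eigenvalues in $[0,1]$ for $0\leq k<\ell$. Put $\Xi_0=\Phi_0=X$, and define
\begin{gather*}
Z_k=P_k\Xi_{k-1}+c_k\one^\top,\qquad\Phi_k=\sigma(Z_k),\qquad \Delta_\ell=2(Z_\ell-Y),\\
G_k=Q_k\Gamma_k,\qquad\Delta_k=G_k\odot\sigma'(Z_k)\qquad(k<\ell).
\end{gather*}
Let $\cX_I$ be the set of solutions of
\begin{align}
&\Xi_k=Q_k^\top\Phi_k,\quad\Gamma_k=P_{k+1}^\top\Delta_{k+1}&&(1\leq k<\ell),\label{sums}\\
&\Phi_k\Pi_k=\Phi_k,\quad\Pi_k\one=\one,\quad\Delta_{k+1}\Pi_k=0&&(0\leq k<\ell).\label{proj}
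\end{align}
By (\ref{sums}), the matrices just defined are the forward and backward passes of the network (\ref{multiply}). By (\ref{proj}), they satisfy (\ref{critical}). So (\ref{multiply}) defines a continuous map
$$\chi\colon\cX_I\to\Crit_I.$$

\begin{lemma}\label{issystem}
The spaces $\cX_I$ are the solution spaces of a linear neuron system, and $\chi$ commutes with splitting. The number $\nu$ in Proposition \ref{system} can be chosen to depend only on $\sigma$, $n$ and $\ell$.
\end{lemma}

\begin{proof}
Let $\theta$ consist of $P_\ell$, $c_\ell$ and all the $\Xi_k,\Gamma_k,\Pi_k$. Let $w_j$ consist of the $j$th rows of $P_k$ and $c_k$ for $k<\ell$, and let $q_j$ consist of the $j$th rows of the $Q_k$. The matrices $\Phi_0$ and $\Delta_\ell$ depend only on $\theta$. For $1\leq k<\ell$, the $j$th row of $\Phi_k$ depends only on $(\theta,w_j)$, and the $j$th row of $\Delta_k$ is linear in $q_j$ with coefficients depending only on $(\theta,w_j)$.

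The conditions that involve only $\theta$ define $B$. The remaining equations $\Phi_k\Pi_k=\Phi_k$, read row by row, define $E$. The remaining equations $\Delta_{k+1}\Pi_k=0$, read row by row, define $\kappa$. In each remaining equation of (\ref{sums}), the right side is a sum over $j$ of terms linear in $q_j$, with coefficients depending only on $(\theta,w_j)$. These define $\mu$ and $\tau$. Splitting replaces $P_k,c_k,Q_k$ by $AP_k,Ac_k,A'^\top Q_k$ for $k<\ell$, so it commutes with $\chi$.

Let $\|w\|$ be the largest of the Euclidean norms of the $\ell-1$ blocks of $w$. Then $E_\theta^r$ is a product of $\ell-1$ compact sets. The linear map $(v,c)\mapsto\Xi_{k-1}^\top v+c\one$ sends the $k$th factor, with convex fibers, onto a set of the form
$$\{z\in\R^n:z=Tx\text{ for some }|x|\leq1,\ \ \Pi\,\sigma(z)=\sigma(z)\},$$
where $T$ and $\Pi$ are $n\times n$ matrices. The factor and its image have the same number of components. These images belong to a definable family that depends only on $\sigma$ and $n$. If $\nu_0$ bounds their numbers of components, we can take $\nu=\nu_0^{\ell-1}$.
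\end{proof}

Not every critical point has weights of rank at most $s$. However, every homology class has a representative that does.

\begin{lemma}\label{onto}
If $s\geq 2n+i+1$, then $\chi_*\colon H_i(\cX_I)\to H_i(\Crit_I)$ is surjective for every $I$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of triples $(p,(\Pi_k),(Q_k))$ such that $p\in\Crit_I$, the $\Pi_k$ are symmetric with eigenvalues in $[0,1]$ and satisfy (\ref{proj}), and the matrices $Q_k\in\R^{I\times s}$ satisfy
\begin{equation}\label{frames}
\|Q_k\|_{\mathrm{op}}\leq1,\qquad Q_kQ_k^\top\Phi_k=\Phi_k,\qquad Q_kQ_k^\top G_k=G_k.
\end{equation}
Here $\Phi_k,G_k,\Delta_k$ are computed from $p$. The set $\mathcal C$ is closed in the product of $\Crit_I$ with a compact set, so the projection $\mathrm{pr}\colon\mathcal C\to\Crit_I$ is proper.

Fix $p$. The choices of $\Pi_k$ form a convex set. By (\ref{critical}), it contains the orthogonal projection onto the span of $\one$ and the rows of $\Phi_k$.

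To describe the choices of $Q_k$, let $\rho\leq2n$ be the dimension of the span of the columns of $\Phi_k$ and $G_k$. Use an orthonormal basis of $\R^I$ that begins with a basis of this span. Let $Q'$ be the first $\rho$ rows of $Q_k$ and $Q''$ the others. Then (\ref{frames}) reads
$$Q'Q'^\top=\Id,\qquad Q''Q'^\top=0,\qquad\|Q''\|_{\mathrm{op}}\leq1.$$
Shrinking $Q''$ to zero deformation retracts this set onto the Stiefel manifold of orthonormal $\rho$-frames in $\R^s$, which is $(s-\rho-1)$-connected. So every fiber of $\mathrm{pr}$ is nonempty and $i$-connected, and $\mathrm{pr}_*$ is an isomorphism on $H_i$.

Define $\psi\colon\mathcal C\to\cX_I$ by keeping $c_k,\Pi_k,Q_k$ and setting
$$P_1=M_1,\qquad P_{k+1}=M_{k+1}Q_k,\qquad\Xi_k=Q_k^\top\Phi_k,\qquad\Gamma_k=Q_k^\top G_k.$$
By (\ref{frames}), $P_{k+1}\Xi_k=M_{k+1}\Phi_k$ and $Q_k\Gamma_k=G_k$. So these variables reproduce the forward and backward passes of $p$, and (\ref{sums}) and (\ref{proj}) hold. The composite $\chi\circ\psi$ replaces $M_{k+1}$ by $M_{k+1}Q_kQ_k^\top$. Lemma \ref{flat}, with $N_k=M_{k+1}(Q_kQ_k^\top-\Id)$, gives a homotopy from $\mathrm{pr}$ to $\chi\circ\psi$ inside $\Crit_I$. Thus $\chi_*\psi_*=\mathrm{pr}_*$, and $\chi_*$ is surjective.
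\end{proof}

\begin{proof}[Proof of Theorems \ref{generation} and \ref{formula}]
Take $s=2n+i+1$. By Lemmas \ref{issystem} and \ref{onto}, the module $H_i(\Crit_\bullet)$ is a quotient of $H_i(\cX_\bullet)$, which is finitely generated by Proposition \ref{system}. This proves Theorem \ref{generation}. Theorem \ref{SS} now gives $\beta_i(m)=\sum_j\pi_{ij}(m)j^m$ for large $m$. The growth bound in Proposition \ref{system} forces $\pi_{ij}=0$ for $j>\nu$.
\end{proof}

\begin{corollary}\label{components}
The limit $\lim_{m\to\infty}\beta_0(m)^{1/m}$ exists and is a positive integer. The number of components of $\Crit_m$ up to permutations of the neurons is bounded by a polynomial in $m$.
\end{corollary}

\begin{proof}
Since $\beta_0(m)\geq1$, the limit is the largest $j$ with $\pi_{0j}\neq0$. By Theorem \ref{generation}, each component of $\Crit_m$ contains the splitting of one of the finitely many components of width at most $m_0$. Up to a permutation of its source, a surjection is determined by the sizes of its fibers, and for these there are $O(m^{m_0})$ choices.
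\end{proof}

We call this limit the \emph{growth rate}.

\section{Shallow networks}\label{shallow}

Let $\ell=2$. Neuron $j$ has incoming parameters $w_j\in\R^{a+1}$, including its bias, and outgoing weights $o_j\in\R^b$. Let $R=F-Y$ have columns $R_\alpha$. Holding $R$ fixed, define $\phi\colon\R^{a+1}\to\R^b$ by
$$\phi(w)=\sum_{\alpha=1}^nR_\alpha\,\sigma\big(w\cdot(x_\alpha,1)\big).$$
Then (\ref{critical}) becomes
\begin{equation}\label{shallowcrit}
R\one=0,\qquad\phi(w_j)=0,\qquad o_j^\top D\phi(w_j)=0\quad\text{for all }j.
\end{equation}

\begin{example*}
Let $\sigma=\tanh$, $X=(-1,0,1)$ and $Y=(1,-3,2)$, and consider a critical point with $R\neq0$. Write $w_j=(v_j,c_j)$. If $o_jv_j\neq0$, the output $h$ of neuron $j$ has three distinct entries, and $R$ is orthogonal to $\one$, $h$ and $\one-h^2$. This is impossible. So $F$ is constant, and then $F=0$ and $R=-Y$. Since $YX^\top\neq0$, the last equation of (\ref{shallowcrit}) forces $o_j=0$ also when $v_j=0$. With $T=\tanh v$ and $C=\tanh c$, the addition formula gives
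$$\phi(v,c)=-\frac{T(1-C^2)(1-3CT)}{1-C^2T^2}.$$
Its zero set consists of three disjoint curves. The critical points of positive loss form the $m$th power of this set, which has $3^m$ components.
\end{example*}

When the source and target of $\phi$ have the same dimension, the curves are replaced by points. No other architecture has isolated critical points at large width.

\begin{theorem}\label{isolated}
\begin{enumerate}
\item If $\ell\geq3$ and $m>n$, then $L$ has no isolated critical point.
\item The same holds if $\ell=2$, $b\neq a+1$ and $m>bn$.
\item Let $\ell=2$, $b=a+1$ and $\sigma=\tanh$. For every $N$ there is a nonempty open set of data sets of size $n=1+N(a+2)$ for which $L$ has at least $N^m$ nondegenerate saddle points at every width $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) There are nonzero $e,e'\in\R^m$ with $e^\top\Phi_1=0$ and $e'^\top\Delta_2=0$. Apply Lemma \ref{flat} with $N_1=e'e^\top$ and all other $N_k$ zero.

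(2) Suppose first that for every $j$ there is a vector $o_j'\neq0$ with $o_j'^\top D\phi(w_j)=0$. Let $h_j\in\R^n$ be the output of neuron $j$. Since $m>bn$, there is a nontrivial relation $\sum_j\lambda_jo_j'h_j^\top=0$. Replacing each $o_j$ by $o_j+t\lambda_jo_j'$ preserves $F$ and (\ref{shallowcrit}).

Otherwise some $D\phi(w_j)$ is surjective. Then $o_j=0$ and $b<a+1$, so near $w_j$ the zero set of $\phi$ is a manifold of positive dimension. Moving $w_j$ along it again preserves $F$ and (\ref{shallowcrit}).

(3) Let $x^1,\dots,x^a$ be the coordinates on $\R^a$, and consider the $n$ functions
$$1,\quad\tanh(x^1+i),\quad\sech^2(x^1+i),\quad x^k\sech^2(x^1+i)\qquad(1\leq i\leq N,\ 1\leq k\leq a).$$
They are linearly independent. To see this, take a real linear relation, fix real values of $x^2,\dots,x^a$, and continue it meromorphically in $x^1$. At $x^1=-i+\sqrt{-1}\,\pi/2$, only the terms with index $i$ are singular. The factor multiplying $\sech^2(x^1+i)$ is a real affine function of $x^1$. To cancel the double pole it must vanish at this nonreal point, so it vanishes identically. The coefficient of $\tanh(x^1+i)$ then vanishes too.

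Choose $n$ inputs on which these functions are independent. Take $F$ to be constant, equal to the mean label $\bar y$, and let $w^{(i)}=(1,0,\dots,0,i)$. By independence, we can choose the labels so that $\bar y=0$, $\phi(w^{(i)})=0$ and $D\phi(w^{(i)})=\Id$ for all $i$. For all nearby data, $\phi$ still has $N$ distinct zeros at which $D\phi$ is invertible.

Set every $o_j=0$, set the output bias $c$ to $\bar y$, and place each $w_j$ at any of these zeros. This gives $N^m$ critical points. At each of them the Hessian has blocks
$$L_{ww}=0,\qquad L_{wc}=0,\qquad L_{cc}=2n\,\Id,\qquad L_{ow}=2\,\mathrm{diag}\big(D\phi(w_j)\big).$$
Let $(\dot w,\dot o,\dot c)$ lie in its kernel. The $w$-rows give $\dot o=0$, the $c$-rows then give $\dot c=0$, and the $o$-rows give $\dot w=0$. So the Hessian is nondegenerate. It is indefinite because $L_{ww}=0$.
\end{proof}

Part (3) shows that the lower bound in \cite[Section 5.3]{Coo20} on the number of zero eigenvalues of the Hessian does not hold for every architecture. The affine subspace found there inside the level set gives a zero diagonal block of the Hessian. As the function $xy$ shows, such a block need not lie in the kernel. The existence of the subspace is not affected.

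\section{Deep networks}\label{deepsection}

In Section \ref{shallow}, a neuron was trapped in one component of a zero set because its inputs were fixed. In a deep network the earlier layers can move, and might release it. We now construct critical points at which the neurons of the last hidden layer prevent this. In this section $\sigma=\tanh$.

\begin{theorem}\label{deep}
Let $\ell\geq3$ and $N\geq1$. There are integers $n,b$ and a nonempty open set $\mathcal Y\subset\R^{b\times n}$ such that, for any linearly independent inputs $x_1,\dots,x_n$ and almost every $Y\in\mathcal Y$, the growth rate is at least $N$.
\end{theorem}

\subsection{Generic labels}

\begin{lemma}\label{generic}
Fix the inputs and the depth. For almost every $Y$ and every $m$, two points of $\Crit_m$ with the same loss have the same predictions. In particular, $F$ is constant on each component of $\Crit_m$.
\end{lemma}

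\begin{proof}
It is enough to treat one $m$. For fixed $Y$, the loss is constant on each $C^1$ cell of $\Crit_m$. So it has finitely many critical values, and is constant on each component. By cell decomposition, near almost every $Y$ the critical values are given by finitely many $C^1$ functions of the labels, with disjoint graphs.

Decompose $\{(p,Y):\nabla_pL=0\}$ into $C^k$ cells, with $k$ large enough for Sard's theorem. Almost every $Y$ is a regular value of the projection from each cell. For such $Y$, every critical point $p$ extends to a local $C^1$ family $Y'\mapsto p(Y')$ of critical points. By continuity, the loss along this family is the unique critical value function $v$ with $v(Y)=L(p)$. Differentiating, and using $\nabla_pL=0$, gives $\nabla v(Y)=2(Y-F(p))$. So $L(p)$ determines $F(p)$.
\end{proof}

\subsection{A rigid family of neurons}

Products, quotients and powers of vectors are taken entrywise.

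\begin{lemma}\label{lock}
For every $N$ there are an integer $s$, a plane $W=\spn(\one,u)\subset\R^s$, a subspace $U\supset W$ of codimension $2$ in $\R^s$, and $K\geq N$ distinct nonconstant vectors $\zeta_1,\dots,\zeta_K\in U$ such that
\begin{itemize}
\item[(i)] $U+\spn(u^2,u^3)=\R^s$;
\item[(ii)] $\sigma(\zeta_k)\in W$ and $U+\sigma'(\zeta_k)^{-1}W=\R^s$ for every $k$;
\item[(iii)] $\one,\zeta_1,\dots,\zeta_K$ span $U$.
\end{itemize}
The same holds, with nearby $u$ and $\zeta_k$, for every sufficiently close pair of subspaces with $\one\in W\subset U$.
\end{lemma}

Condition (ii) says that $U$ meets the surface $\Sigma=\{z:\sigma(z)\in W\}$ transversally at $\zeta_k$. In particular, $\zeta_k$ is an isolated point of $U\cap\Sigma$. We obtain these points from the self-intersections of a plane curve.

\begin{proof}
Let $Q(t)=\prod_{i=1}^N(t^2-i^2)$ and $D=2N+3$. For small $t_0>0$ there is a $t_1$ near $1$ with $t_1^3Q(t_1)=-t_0^3Q(t_0)$. Put
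$$\lambda=\frac{t_1^2Q(t_1)-t_0^2Q(t_0)}{Q(t_1)-Q(t_0)},\qquad\gamma(t)=Q(t)\,(t^2-\lambda,\ t^3)\in\R^2.$$
Then $\gamma(t^+)=\gamma(t^-)$ for each of the $K=N^2+2$ pairs
\begin{equation}\label{pairs}
(t^+,t^-)=(t_1,-t_0),\quad(t_0,-t_1),\quad(i,-j)\ \ (1\leq i,j\leq N).
\end{equation}
As $t_0\to0$ we have $t_1\to1$ and $\lambda\to0$. The slopes of $\gamma$ at $\pm i$ and $\pm t_1$ tend to $\pm i$ and $\pm1$. Its slopes at $\pm t_0$ tend to $0$, since $\gamma'(\pm t_0)=\pm2t_0Q(0)\big(1+o(1),\,o(1)\big)$. We may therefore fix $t_0$ so small that $\gamma'(t^+)$ and $\gamma'(t^-)$ are independent for each pair. We also take it so small that the coefficients of $t^2$ and $t^3$ in $\gamma$, which tend to $(Q(0),0)$ and $(0,Q(0))$, are independent. The coefficient of $t$ is zero.

Let $P$ be a polynomial of degree at most $D$ with $P(t^+)=P(t^-)$ for all the pairs. The pairs $(i,-j)$ show that $P$ is a constant plus $Q$ times a polynomial of degree at most $3$. The other two pairs say that the even and odd parts of $P$ satisfy
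$$P_{\mathrm{ev}}(t_1)=P_{\mathrm{ev}}(t_0),\qquad P_{\mathrm{odd}}(t_1)=-P_{\mathrm{odd}}(t_0).$$
The first condition fails for $Q$ and the second fails for $tQ$. Hence $P$ is a linear combination of $1$ and the two coordinates of $\gamma$. Write $v(t)=(t,t^2,\dots,t^D)$ and $\gamma(t)=\gamma(0)+\Lambda v(t)$, where $\Lambda\colon\R^D\to\R^2$ is linear and surjective. We have shown that the vectors $v(t^+)-v(t^-)$ span $\ker\Lambda$.

Now let $s=D+1$ and $u=(1,2,\dots,s)$, so that $\one,u,\dots,u^D$ is a basis of $\R^s$. For $\epsilon>0$, let $\Theta_\epsilon\colon\R^s\to\R^D$ be the linear map that kills $\one$ and sends $(-1)^{k-1}\epsilon^ku^k/k$ to the $k$th standard basis vector. Its norm is $O(\epsilon^{-D})$. By Taylor's theorem,
$$v_\epsilon(t):=\Theta_\epsilon\log(\one+\epsilon tu)\longrightarrow v(t)\qquad\text{as }\epsilon\to0,$$
in $C^1$ on compact sets. The pairs (\ref{pairs}) are nondegenerate zeros of $\Lambda(v(t^+)-v(t^-))$. So for small $\epsilon$ they move to nearby nondegenerate zeros of $\Lambda(v_\epsilon(t^+)-v_\epsilon(t^-))$, and at these the vectors $v_\epsilon(t^+)-v_\epsilon(t^-)$ still span $\ker\Lambda$.

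Fix such an $\epsilon$ and let $U=\ker(\Lambda\Theta_\epsilon)$. What we know about the coefficients of $t$, $t^2$ and $t^3$ in $\gamma$ gives $W\subset U$ and (i). For $(t^+,t^-)$ near the pairs (\ref{pairs}), define
$$\zeta(t^+,t^-)=\frac12\log\left(-\frac{t^-}{t^+}\cdot\frac{\one+\epsilon t^+u}{\one+\epsilon t^-u}\right).$$
Then
$$\tanh\zeta=-\frac{(t^++t^-)\one+2\epsilon t^+t^-u}{t^+-t^-}\in W,\qquad\Theta_\epsilon\zeta=\tfrac12\big(v_\epsilon(t^+)-v_\epsilon(t^-)\big).$$
The first formula shows that $\zeta$ is a nonconstant vector and determines $(t^+,t^-)$. Let $\zeta_1,\dots,\zeta_K$ be its values at the $K$ zeros just found. By the second formula, they lie in $U$ and satisfy (iii). The two partial derivatives of $\zeta$ lie in $\sigma'(\zeta)^{-1}W$. Since the zeros are nondegenerate, their images under $\Lambda\Theta_\epsilon$ are independent. This gives (ii).

Finally, transverse intersections persist, and the ranks in (i)--(iii) cannot drop under a small perturbation. This proves the last statement.
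\end{proof}

\subsection{Counting components}

\begin{proof}[Proof of Theorem \ref{deep}]
Take $s$ from Lemma \ref{lock}, and let $n=s+2$ and $b=s-2$. Given $Y$, let $\bar y$ be the mean of its first $s$ columns. Let $F^*$ be obtained from $Y$ by replacing each of these columns by $\bar y$, and put $R=F^*-Y$. The rows of $R$ lie in the subspace $\R^s\subset\R^n$ of the first $s$ coordinates. Let $f_e=y_{s+e}-\bar y$ for $e=1,2$. Taking orthogonal complements in $\R^s$, define
$$W=(\text{row space of }R)^\perp,\qquad U=\{R^\top f_1,R^\top f_2\}^\perp.$$
Then $\one\in W\subset U$. We can choose $Y$ so that these are the subspaces of Lemma \ref{lock}: take the rows of $R$ to be a basis of $W^\perp$, and then choose $f_1$ and $f_2$. The conclusions of that lemma hold for all labels in a neighborhood $\mathcal Y$ of this $Y$. Fix labels in $\mathcal Y$ to which Lemma \ref{generic} applies.

Write $z_j\in\R^s$ for the first $s$ entries of the $j$th row of $Z_{\ell-1}$. Let $\mathcal K\subset\Crit_m$ be the set of critical points such that $F=F^*$, each $z_j$ is either constant or one of the $\zeta_k$, and every $\zeta_k$ occurs. This set is closed. The \emph{type} of a point of $\mathcal K$ records, for each $j$, whether $z_j$ is constant and if not which $\zeta_k$ it is. The type is locally constant on $\mathcal K$. We will show that many types occur, and that $\mathcal K$ is open in $\Crit_m$.

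\emph{Many types occur.} Let $m\geq\max(n,K+4)$, and let $\mathbf e_\alpha$ be the standard basis of $\R^n$. Put $\omega=(2\tanh1-\tanh2)^{-1}$. For $e=1,2$, give $Z_{\ell-1}$ two rows $\mathbf e_{s+e}$ and $2\mathbf e_{s+e}$, and give these neurons outgoing weights $2\omega f_e$ and $-\omega f_e$. Give the other $m-4$ neurons zero outgoing weights, and rows chosen from $\zeta_1,\dots,\zeta_K$ in any way that uses all of them. With $c_\ell=\bar y$, the predictions are $F^*$.

To produce this $Z_{\ell-1}$, choose matrices $\Phi_1,\dots,\Phi_{\ell-2}$ with entries in $(-1,1)$, such that the last has row space $U\oplus\R^2$ and the others have rank $n$. Put $Z_k=\artanh\Phi_k$ for $k\leq\ell-2$. Since $X$ has rank $n$, the rows of $Z_k$ lie in the row space of $\Phi_{k-1}$ for every $k\leq\ell-1$. So we may take $c_k=0$ and $M_k=Z_k\Phi_{k-1}^+$, where $+$ denotes the pseudoinverse.

This point satisfies (\ref{critical}) for $k=\ell$, because $\one$ and every $\sigma(z_j)$ lie in $W$. It does so for $k=\ell-1$, because the nonzero rows of $\Delta_{\ell-1}$ are $4\omega R^\top f_e$ and $-2\omega R^\top f_e$, which are orthogonal to $U\oplus\R^2$. These rows also give $Z_{\ell-1}^\top\Delta_{\ell-1}=0$. Hence $G_{\ell-2}=0$, and all earlier $\Delta_k$ vanish. So the point lies in $\mathcal K$, and at least $K^{m-K-4}$ types occur.

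\emph{The set $\mathcal K$ is open.} Fix $p\in\mathcal K$. By Lemma \ref{generic}, all critical points near $p$ have $F=F^*$. At such a point the $j$th rows $g_j$ of $G_{\ell-1}$ and $\delta_j$ of $\Delta_{\ell-1}$ lie in $\R^s$, and (\ref{forward})--(\ref{critical}) give
\begin{equation}\label{local}
\sigma(z_j)\in W,\qquad g_j\perp W,\qquad\delta_j=g_j\,\sigma'(z_j)\perp\one,z_1,\dots,z_m.
\end{equation}
Moreover $f_e$ is a difference of two columns of $F$, so it lies in the column space of $M_\ell$. Therefore
\begin{equation}\label{forced}
U^\perp\subset\spn(g_1,\dots,g_m).
\end{equation}

We claim that at critical points close enough to $p$, the vector $z_j$ is constant whenever $g_j\neq0$. If not, there are an index $j$ and a sequence of critical points tending to $p$ along which $z_j$ is nonconstant, $g_j\neq0$, and $g_j/|g_j|$ tends to a unit vector $g\perp W$. Let $z$ be the limit of $z_j$. Since every $\zeta_k$ occurs at $p$, (\ref{local}) and (iii) give $g\,\sigma'(z)\perp U$.

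If $z=\zeta_k$, the nonzero vector $g\,\sigma'(z)$ is also orthogonal to $\sigma'(\zeta_k)^{-1}W$. This contradicts (ii).

If $z$ is constant, then $g\perp U$. Along the sequence, write $\sigma(z_j)=\alpha\one+tu$, where $t\neq0$, $t\to0$, and $\alpha$ converges in $(-1,1)$. Since $\sigma'=1-\sigma^2$, the condition $\delta_j\perp\one$ gives $g_j\perp u^2$. The condition $\delta_j\perp z_j$ says that $g_j\perp\varphi(\alpha\one+tu)$, where $\varphi(h)=(1-h^2)\artanh h$. Expanding in $t$ gives
$$\varphi'''(\alpha)\,\langle g_j,u^3\rangle=O(|t|\,|g_j|).$$
As $\varphi'''(h)=-4(1-h^2)^{-2}$ never vanishes, we get $g\perp u^3$. So $g$ is orthogonal to $U$, $u^2$ and $u^3$, contradicting (i). This proves the claim.

By the claim, near $p$ each $\delta_j$ is a positive multiple of $g_j$. Then (\ref{local}) and (\ref{forced}) show that every $z_j$ lies in $U\cap\Sigma$. Each $\zeta_k$ is isolated in this set, so a neuron with $z_j=\zeta_k$ at $p$ has $z_j=\zeta_k$ nearby.

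For a neuron with $z_j$ constant at $p$, again write $\sigma(z_j)=\alpha\one+tu$ nearby. By (i) there is a vector $\xi\perp U$ with $\xi\perp u^2$ and $\langle\xi,u^3\rangle=1$. Then
$$0=\langle\xi,z_j\rangle=\tfrac16\artanh'''(\alpha)\,t^3+O(t^4).$$
Since $\artanh'''>0$, this forces $t=0$ close to $p$. So $\mathcal K$ is open.

Thus $\mathcal K$ is a union of components of $\Crit_m$, and points of different types lie in different components. We conclude that $\beta_0(m)\geq K^{m-K-4}$ for large $m$, so the growth rate is at least $K\geq N$.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Comparison of growth rates}

Fix the data and the depth. The loci compared in \cite{Coo20} have dimensions polynomial in $m$. The number of components of the whole critical locus, counted up to permutations of the neurons, is also polynomially bounded. The actual number of components, like every other Betti number, is eventually a sum of polynomials times integer exponentials. Equivalently, each series $\sum_m\beta_i(m)t^m$ is a rational function with poles among $1,\frac12,\dots,\frac1\nu$.

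The exponential growth in our examples does not come from a growing supply of critical values. In each of them, all the components we count have the same loss and the same predictions. So even a single critical level can break into exponentially many pieces as the network widens.

\subsection{Conclusion}

In each degree, the homology of the critical locus at all widths is generated, through neuron splitting, by finitely many classes. This holds at every depth and for every data set, however singular the critical locus may be.

Several questions remain. Our proof rests on noetherianity, so it gives no bound on $m_0$ or on the width at which the formula of Theorem \ref{formula} starts to hold. The examples of Theorem \ref{deep} use a number of outputs that grows with $N$, and we have not determined which growth rates occur for deep tanh networks with one output. Finally, we use the continuity of $\sigma'$, so our results do not cover ReLU networks.

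\end{document}
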